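# A Determinant Law for the Minimax Sample Complexity of Smooth Reward Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for nonlinear reward learning are often stated through the Gram matrix of the reward gradients. They require its smallest eigenvalue to be positive, together with a small parameter set or a global identifiability condition. We determine the worst-case value of this matrix without those conditions. The reward model is known, has $d$ bounded parameters, and has bounded derivatives in them up to order $k\ge2$. Its dependence on the trajectory is arbitrary, and any two trajectories may be compared.

Fix $d$, $k$ and the bounds. Suppose that some design has Gram eigenvalues at least $\alpha_1\ge\dots\ge\alpha_d\ge0$ at the true parameter, with $\alpha_1$ below a constant. For small $\epsilon$ and $\delta$, the minimax number of online comparisons needed to find an $\epsilon$-optimal policy with probability $1-\delta$ has exact order
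$$\frac{\log(1/\delta)}{\epsilon^2}\prod_{i=1}^d\big(\alpha_i+\epsilon^{2-2/k}\big)^{-1/(2k-2)}.$$
If all comparisons are chosen in advance, it is $\epsilon^{-2-d/k-o(1)}\log(1/\delta)$ for every such spectrum. When a design with the stated spectrum is known, two rounds attain the online complexity up to a factor $\epsilon^{-o(1)}$. The results are information-theoretic, and their constants depend on $d$.

## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits a reward model to pairwise comparisons and then optimizes a policy against it. For a linear model, the Gram matrix of the feature differences controls the error and indicates which comparisons to collect. For a nonlinear model, the natural substitute is the Gram matrix $\Sigma$ of the parameter gradients.

Chen et al. (TMLR) develop this idea for models with three bounded derivatives, with no complexity assumption on the reward class. They obtain an $n^{-1/2}$ error bound when $\lambda_{\min}(\Sigma)>0$ and the parameter ball is small relative to that eigenvalue. They also propose collecting data online to increase $\lambda_{\min}(\Sigma)$. This raises three questions. What does $\Sigma$ guarantee on a parameter set of fixed size? Is its smallest eigenvalue the relevant summary? How much does online collection gain over a well-chosen offline dataset?

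The difficulty is global. Distant parameters can agree on every collected comparison and still prefer different policies, even when $\Sigma$ is well conditioned everywhere. We call such parameters *aliases*. We answer the three questions by counting aliases and determining the cost of separating them.

Throughout, the model is known and smooth in its parameters, the dimension is fixed, and any pair of trajectories may be queried. The lower bounds take the eigenvalue thresholds to be below a constant. Our contributions are as follows.

(1) We determine the minimax online sample complexity up to a constant factor, jointly in the accuracy, the confidence and all $d$ eigenvalues (Theorem 1). It is governed by a regularized determinant of $\Sigma$. Zero eigenvalues are allowed, and each costs a factor $\epsilon^{-1/k}$.

(2) We show that the minimax offline exponent is $2+d/k$, whatever the spectrum (Theorem 2). If an informative design is known, a second round of collection recovers the online complexity up to a subpolynomial factor (Theorem 3).

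(3) We give an online algorithm that does not know the spectrum and loses only logarithmic factors. Under misspecification, its error grows by a constant multiple of the uniform approximation error (Theorem 4).

| Eigenvalue thresholds | Offline | Online |
|---|---|---|
| All equal to a small constant | $\epsilon^{-2-d/k-o(1)}$ | $\epsilon^{-2}$ |
| All at least $\epsilon^{2-2/k}$ | $\epsilon^{-2-d/k-o(1)}$ | $\epsilon^{-2}(\alpha_1\cdots\alpha_d)^{-1/(2k-2)}$ |
| $j$ equal to zero, the rest a small constant | $\epsilon^{-2-d/k-o(1)}$ | $\epsilon^{-2-j/k}$ |

Table 1: Minimax number of comparisons at fixed confidence.

## 2 Related Work

**Learning within the linear function class.** Zhu et al. (2023) analyze maximum likelihood for linear rewards. Their nonlinear extension has an error term that does not vanish with the sample size. Scheid et al. (2024) and Zhao & Jun (2026) select comparisons by experimental design. The survey of Liu et al. (2026) notes that the local approximations behind design methods have not been fully studied for nonlinear rewards.

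**Learning within general function classes.** General guarantees use concentrability (Zhan et al., 2023), eluder dimension (Russo & Van Roy, 2013), or the decision-estimation coefficient (Foster et al., 2021). These quantities must still be bounded for the class at hand. Gradient-based analyses exclude aliases by assumption, through a small parameter ball (Chen et al.), global quadratic growth (Yin et al., 2023), or saturated identifiability (Freise et al., 2019). Hidden reward peaks are a familiar source of lower bounds (Amin et al., 2011; Dong et al., 2021). We combine them with a prescribed gradient spectrum.

**Learning with approximate linear models.** Linear designs can amplify approximation error by the square root of the dimension (Lattimore et al., 2020). Dong & Yang (2023) avoid the ambient dimension in this factor by adaptive elimination among low-dimensional subspaces. Applied to local Taylor expansions, their idea gives the exponent $2+d/k$ online. It gives neither the dependence on the spectrum nor an offline design.

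**Tools.** Bounding the fibers of a smooth map by local polynomial approximation is due to Yomdin (1985). Our version tracks every singular value and uses the decomposition of Kurdyka & Parusiński (2006). Our selection step combines minimum-distance selection (Devroye & Lugosi, 2001) with the tournament schedule of Feige et al. (1994). The offline argument is modeled on the size bound for graph spanners (Althöfer et al., 1993). It uses ball growing (Awerbuch, 1985) and a dichotomy in the spirit of Arora et al. (2010).

## 3 Preliminaries

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the supremum norm, and $\|\cdot\|_\mu$ is the $L^2(\mu)$ seminorm. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_d$. For $0<t\le1/16$, put
$$\Xi(t)=\exp\sqrt{\log(1/t)\log\log(1/t)}=t^{-o(1)}.$$

### 3.1 Markov Decision Processes

We consider a finite-horizon MDP with known dynamics and trajectory set $\mathcal T$. For a reward $r:\mathcal T\to\mathbb R$, the value of a policy is $J_r(\pi)=\mathbb E_{\tau\sim\pi}r(\tau)$. Planning for a given reward is assumed exact. If $r^*$ is the true reward and $\pi^*$ is optimal for it, the gap of $\hat\pi$ is $G(\hat\pi)=J_{r^*}(\pi^*)-J_{r^*}(\hat\pi)$.

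### 3.2 Human Feedback Model

A comparison is a pair $z=(\tau_1,\tau_2)\in\mathcal Z=\mathcal T^2$. Write $\eta^*(z)=r^*(\tau_1)-r^*(\tau_2)$. Querying $z$ returns a fresh independent label $p\in[0,1]$, whose law depends only on $z$ and satisfies
$$\mathbb E[p]=\sigma(\eta^*(z)),\qquad \sigma(x)=1/(1+e^{-x}).$$
An *online* algorithm may choose each comparison using earlier labels. An *offline* algorithm chooses all comparisons, possibly at random, before seeing any label. Offline lower bounds therefore also apply to every fixed dataset of comparisons.

## 4 Problem Formulation

The learner knows a model $\{r_\theta:\theta\in\Theta\}$, where $\Theta=\{\theta\in\mathbb R^d:|\theta|\le B\}$. Put $\eta_\theta(z)=r_\theta(\tau_1)-r_\theta(\tau_2)$.

**Assumption 1.** *For an integer $k\ge2$ and every $\tau$, the map $\theta\mapsto r_\theta(\tau)$ is $k$ times differentiable. Its derivatives of orders $0,\dots,k$ have operator norm at most $b$ on $\Theta$. Also $|r^*|\le b$.*

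The smoothness assumptions of Chen et al. correspond to $k=3$. Assumption 1 is in force throughout. The positive constants $c,C,\alpha_0,\epsilon_0$ depend only on $d,k,B,b$, and $c,C$ may change from line to line.

If $\hat\pi$ is optimal for $r_{\hat\theta}$, then
$$G(\hat\pi)\le\|\eta_{\hat\theta}-\eta^*\|_\infty.\tag{1}$$
Indeed, for $\tau_1\sim\pi^*$ and $\tau_2\sim\hat\pi$ we have $\mathbb E\eta^*=G(\hat\pi)$ and $\mathbb E\eta_{\hat\theta}\le0$. Our upper bounds control the right side of (1), and our lower bounds apply to the left side.

A *design* $\mu$ is a finitely supported distribution on $\mathcal Z$. Its Gram matrix is
$$\Sigma_\mu(\theta)=\mathbb E_{z\sim\mu}\big[\nabla\eta_\theta(z)\nabla\eta_\theta(z)^{\mathrm T}\big].$$
A *profile* is a vector $\alpha$ with $1\ge\alpha_1\ge\dots\ge\alpha_d\ge0$. Define
$$\Theta_{\alpha,\mu}=\{\theta\in\Theta:\lambda_i(\Sigma_\mu(\theta))\ge\alpha_i\text{ for all }i\},\qquad\Theta_\alpha=\bigcup_\mu\Theta_{\alpha,\mu}.$$
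In $\Theta_\alpha$, the informative design may depend on the parameter. For $0<t\le1$, let
$$h_i(t)=\max\{\alpha_i^{1/(2k-2)},\,t^{1/k}\},\qquad N_\alpha(t)=\prod_{i=1}^dh_i(t)^{-1},$$
and set $N_\alpha(t)=1$ for $t>1$. This function is nonincreasing. For $t\le1$ it is within a constant factor of
$$\det\big(\operatorname{diag}(\alpha)+t^{2-2/k}I_d\big)^{-1/(2k-2)}.$$

The minimax sample complexity is the least $n$ such that, for every MDP and model, some algorithm with $n$ labels achieves $G\le\epsilon$ with probability $1-\delta$ whenever $r^*=r_{\theta^*}$ and $\theta^*\in\Theta_\alpha$. We take $0<\delta\le1/8$ throughout.

## 5 Minimax Bounds for Smooth Reward Models

### 5.1 The Bounds for Online Learning

**Theorem 1.** *Let $\alpha$ be a profile.*

*(1) For $0<\epsilon\le1$, Algorithm 1 uses at most $CN_\alpha(\epsilon)\epsilon^{-2}\log(1/\delta)$ labels. If some $\theta^\circ\in\Theta_\alpha$ satisfies $\|\eta_{\theta^\circ}-\eta^*\|_\infty\le\epsilon/200$, its output satisfies $\|\eta_{\hat\theta}-\eta^*\|_\infty\le\epsilon$ with probability at least $1-\delta$.*

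*(2) If $\alpha_1\le\alpha_0$ and $\epsilon\le\epsilon_0$, there is a one-step model with finitely many trajectories, Bernoulli labels, and a design $\mu$ with $\Theta_{\alpha,\mu}=\Theta$, for which the following holds. Every online algorithm that achieves $G\le\epsilon$ with probability $1-\delta$ at all $\theta^*\in\Theta$ needs at least $cN_\alpha(\epsilon)\epsilon^{-2}\log(1/\delta)$ labels.*

We sketch the upper bound. On a set of diameter about $h_i$, the derivative of the Taylor remainder is too small to cancel the $i$ strongest gradient directions. The parameters consistent with the observations therefore have the covering numbers of a set of dimension $d-i$. Passing through the scales $h_1,h_2,\dots$ leaves $O(N_\alpha)$ candidates, which a tournament separates at linear cost. The full proof is in Appendix C.1.

### 5.2 The Bounds for Offline and Two-Round Learning

**Theorem 2.** *Let $\epsilon\le\epsilon_0$ and $r^*=r_{\theta^*}$.*

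*(1) An offline algorithm with at most $\Xi(\epsilon)^C\epsilon^{-2-d/k}\log(1/\delta)$ labels achieves $\|\eta_{\hat\theta}-\eta^*\|_\infty\le\epsilon$ with probability at least $1-\delta$, for every $\theta^*\in\Theta$.*

*(2) For every profile with $\alpha_1\le\alpha_0$, there is a finite one-step model with Bernoulli labels and a design $\mu$ with $\Theta_{\alpha,\mu}=\Theta$, for which the following holds. Every offline algorithm that achieves $G\le\epsilon$ with probability $1-\delta$ at all $\theta^*\in\Theta$ needs at least $c\epsilon^{-2-d/k}\log(1/\delta)$ labels.*

The model is approximately linear in the Taylor monomials on each of $N\approx\epsilon^{-d/k}$ cells. A separate design for each pair of cells uses about $N^2$ comparisons. A single linear design for all cells can amplify the Taylor error by $\sqrt N$. We show that $N^{1+o(1)}$ comparisons suffice, with amplification $N^{o(1)}$.

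**Theorem 3.** *Let $\epsilon\le\epsilon_0$ and $r^*=r_{\theta^*}$, where $\theta^*\in\Theta_{\alpha,\mu}$ for a known profile $\alpha$ and a known design $\mu$. Two rounds, with at most $\Xi(\epsilon)^CN_\alpha(\epsilon)\epsilon^{-2}\log(1/\delta)$ labels in total, achieve $\|\eta_{\hat\theta}-\eta^*\|_\infty\le\epsilon$ with probability at least $1-\delta$.*

These theorems are proved in Appendices C.2 and C.3.

### 5.3 Insight into the Bounds

A curve with $k$ bounded derivatives and speed $\sqrt{\alpha_i}$ can close up after a parameter distance of order $\alpha_i^{1/(2k-2)}$. This is the possible spacing of aliases in direction $i$. Each alias can hide its own reward peak of height $\epsilon$ and width $\epsilon^{1/k}$, and $N_\alpha(\epsilon)$ counts how many such peaks fit. An online learner only has to separate the aliases of the true parameter. An offline learner has to prepare for those of every parameter.

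For $k=3$ and a fixed positive profile with $\alpha_1\le\alpha_0$, the minimax online error at fixed confidence and large $n$ has order
$$(\alpha_1\cdots\alpha_d)^{-1/8}\,n^{-1/2}.$$
The minimax offline error is $n^{-3/(6+d)+o(1)}$. In particular, the radius condition of Chen et al. cannot simply be dropped.

The smallest eigenvalue can rank two spectra incorrectly. For $d\ge3$ and small $a$, the profile $(a,\dots,a)$ has a larger minimum than $(\alpha_0,\dots,\alpha_0,a^2)$. Yet for small $\epsilon$, its minimax complexity is larger by a factor of order $a^{-(d-2)/(2k-2)}$.

## 6 Algorithms

### 6.1 Online RLHF

**Algorithm 1** (input $\alpha,\epsilon,\delta$).

1. Choose any $\hat\theta\in\Theta$. Let $j_0\ge0$ be the least integer with $2^{j_0}\epsilon\ge4b$.
2. For $j=j_0,\dots,0$, put $t=2^j\epsilon$ and do the following.
   - Take a smallest $(t/200)$-net, in the supremum norm, inside $\{\eta_\theta:\theta\in\Theta_\alpha,\ \|\eta_\theta-\eta_{\hat\theta}\|_\infty\le t\}$. Leave the loop if this set is empty.
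   - Update $\hat\theta$ by running the tournament of Lemma 4(b) on the net, with $u=t/100$ and failure probability $\delta2^{-j-1}$.
3. Return $\hat\theta$ and an optimal policy for $r_{\hat\theta}$.

The profile need not be known. Define the regularized D-optimal value
$$D_\theta(\epsilon)=\sup_\mu\det\big(\Sigma_\mu(\theta)+\epsilon^{2-2/k}I_d\big).$$

**Theorem 4.** *There is an online algorithm, given only the model, a budget $n\ge3$ and $\delta$, with the following property. Suppose that $\theta\in\Theta$ and $\epsilon\le\epsilon_0$ satisfy $\|\eta_\theta-\eta^*\|_\infty\le\epsilon$ and*
$$n\ge C(\log n)^{2d+3}\,\frac{\log(1/\delta)}{\epsilon^2}\,D_\theta(\epsilon)^{-1/(2k-2)}.\tag{2}$$
*Then $\|\eta_{\hat\theta}-\eta^*\|_\infty\le C\epsilon$ with probability at least $1-\delta$.*

The proof is in Appendix C.4.

### 6.2 Offline and Two-Round RLHF

**Algorithm 2** (input a finite set $\Gamma\subset\Theta$, a resolution $\rho$, and $\delta$).

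1. Construct the comparison set $S$ of Lemma 6, using as few cells as possible.
2. Estimate $\eta^*$ on $S$ to accuracy $\rho$, with total failure probability $\delta/2$. Call the estimates $\hat y(z)$.
3. Return a minimizer $\hat\theta\in\Gamma$ of $\max_{z\in S}|\eta_\theta(z)-\hat y(z)|$.

The offline algorithm takes $\Gamma$ to be a net of $\Theta$. The two-round algorithm first samples from $\mu$ and discards the net points that disagree with those labels.

## 7 Conclusion

For smooth reward models of fixed dimension, the minimax online cost is set by a regularized determinant of the gradient Gram matrix. In the range $\alpha_1\le\alpha_0$, the minimax offline exponent does not depend on the spectrum. Three issues remain.

1) The offline and two-round upper bounds exceed the lower bounds by the factor $\Xi(\epsilon)^C$.

2) The constants grow rapidly with $d$, and the algorithms search over nets. We make no claim of computational efficiency.

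3) The hard models depend on $\epsilon$ and $\alpha$. Particular architectures may be easier.

## A Hard Examples

Let $a=\min\{1,B/\sqrt d\}$, so that $[-a,a]^d\subset\Theta$. Fix a smooth $\phi:\mathbb R^d\to[0,1]$ with $\phi(0)=1$ that vanishes outside the open unit ball. Put $\omega=C_0\epsilon^{1/k}$ and $c_0=b/(2(2\pi)^k)$.

Take periods $\ell_1\ge\dots\ge\ell_d$ in $[\omega,a]$ and a set $X\subset[-a,a]^d$ with pairwise distances at least $\omega$. The model has one state, one step, and the following trajectories:

- a default $\tau_0$, with reward $4\epsilon$;
- a peak $\tau_x$ for each $x\in X$, with reward $8\epsilon\,\phi((\theta-x)/\omega)$;
- two probes for each $i$, with rewards $-b/2+c_0\ell_i^k\cos(2\pi\theta_i/\ell_i)$ and $-b/2+c_0\ell_i^k\sin(2\pi\theta_i/\ell_i)$.

Let $\mu$ be uniform on the $2d$ comparisons of a probe with the default. At every $\theta$,
$$\Sigma_\mu(\theta)=c_1\operatorname{diag}(\ell_i^{2k-2}),\qquad c_1=(2\pi c_0)^2/(2d).\tag{3}$$
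Choose $C_0$ so that $c_1C_0^{2k-2}\ge1$ and $8C_0^{-k}\sup\|\nabla^j\phi\|\le b$ for $0\le j\le k$. Then choose $\alpha_0,\epsilon_0$ so that $C_0h_1(\epsilon)\le a/2$ and $4\epsilon\le b$ whenever $\alpha_1\le\alpha_0$ and $\epsilon\le\epsilon_0$. Assumption 1 then holds, and all probe rewards are nonpositive.

Call $x'\in\Theta$ an *alias* of $x\in X$ if $x_i-x_i'\in\ell_i\mathbb Z$ for all $i$ and $\operatorname{dist}(x',X)\ge\omega$. Let $n_x$ count the queries involving the peak $\tau_x$.

**Lemma 1.** *Suppose that labels are Bernoulli and that an algorithm achieves $G\le\epsilon$ with probability $1-\delta$ at both $x$ and an alias $x'$. Then $\mathbb E_{x'}n_x\ge\log(1/\delta)/(24\epsilon^2)$.*

*Proof.* The two rewards differ only at $\tau_x$, by $8\epsilon$. At $x'$, success forces $\hat\pi(\tau_0)\ge3/4$. At $x$, it forces $\hat\pi(\tau_0)\le1/4$.

Bernoulli laws whose logits differ by $\Delta$ have divergence at most $\Delta^2/8$. By the chain rule, $\mathrm{KL}(\mathbb P_{x'}\|\mathbb P_x)\le8\epsilon^2\mathbb E_{x'}n_x$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-\mathrm{KL}}$. Finally, $\log(1/(4\delta))\ge\frac13\log(1/\delta)$ for $\delta\le1/8$. ∎

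## B Auxiliary Lemmas

Let $q=\binom{d+k-1}{d}$. The Taylor polynomial of $\eta$ at $\theta_0\in\Theta$ is
$$P(\theta)=\sum_{|\beta|<k}(\theta-\theta_0)^\beta g_\beta,\qquad g_\beta=\partial^\beta\eta_{\theta_0}/\beta!.$$
Its $q$ coefficients are functions on $\mathcal Z$ with $\|g_\beta\|_\infty\le2b$. The remainder $R(\theta)=\eta_\theta-P(\theta)$ satisfies
$$\|R(\theta)\|_\infty\le2b|\theta-\theta_0|^k,\qquad\|DR(\theta)v\|_\infty\le2b|\theta-\theta_0|^{k-1}|v|.\tag{4}$$

### B.1 Counting Aliases

We use the following theorem of Kurdyka & Parusiński (2006, Section 1), stated for semialgebraic sets.

**Quasi-convex decomposition.** *There is $M=M(p)$ such that every semialgebraic subset of $\mathbb R^l\times\mathbb R^p$ has a finite semialgebraic partition with the following property. For every part $E$ and every $a\in\mathbb R^l$, any two points $y,y'$ of the fiber $E_a$ are joined in $E_a$ by an arc of length at most $M|y-y'|$.*

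**Lemma 2.** *Let $\Psi:\mathbb R^d\to\mathbb R^p$ be a polynomial map of degree less than $k$. The set $A=\{\theta:|D\Psi(\theta)v|\ge|v|\text{ for all }v\}$ has a partition into at most $C'$ parts, on each of which $|\theta-\theta'|\le C'|\Psi(\theta)-\Psi(\theta')|$. Here $C'$ depends only on $d,p,k$.*

*Proof.* Index $\Psi_a$ and $A_a$ by the coefficient vector $a$. Every point of $A_a$ has a neighborhood on which
$$|\theta-\theta'|\le2|\Psi_a(\theta)-\Psi_a(\theta')|.\tag{5}$$
The sets $A_a\cap\Psi_a^{-1}(y)$ are therefore discrete. They form a semialgebraic family, so their cardinalities are uniformly bounded.

Let $\varphi_j(a,y)$ be the $j$-th point of this set in lexicographic order, where it exists. Partition the domain of each semialgebraic map $\varphi_j$ into finitely many semialgebraic sets on which it is continuous. Refine these by quasi-convex decomposition.

Let $E$ be a resulting part and $y,y'\in E_a$. Join them in $E_a$ by an arc of length at most $M|y-y'|$. Its image under $\varphi_j(a,\cdot)$ is a continuous path in $A_a$. By compactness, we can subdivide the path so that (5) applies to consecutive points. Summing gives
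$$|\varphi_j(a,y)-\varphi_j(a,y')|\le2M|y-y'|.$$
The sets $\varphi_j(a,E_a)$ form the required partition. ∎

**Lemma 3.** *Let $(\|\cdot\|,\Theta')$ be either $(\|\cdot\|_\infty,\Theta_\alpha)$ or $(\|\cdot\|_\mu,\Theta_{\alpha,\mu})$. For every bounded $f$ and $t>0$, the set $F=\{\theta\in\Theta':\|\eta_\theta-f\|\le t\}$ splits into at most $CN_\alpha(t)$ sets of diameter at most $t^{1/k}$.*

*Proof.* The case $t\ge1$ is immediate. Otherwise write $h_i=h_i(t)$, let $m$ count the indices with $h_i>t^{1/k}$, and put $h_{m+1}=t^{1/k}$.

*Claim.* For $i\le m$, every $F'\subset F$ of diameter at most $h_i$ splits into at most $C(h_i/h_{i+1})^{d-i}$ sets of diameter at most $h_{i+1}$.

Given the claim, start with $Ch_1^{-d}$ sets of diameter at most $h_1$ and refine $m$ times. The number of sets obtained is at most
$$Ch_1^{-d}\prod_{i=1}^m(h_i/h_{i+1})^{d-i}=C(h_1\cdots h_m)^{-1}t^{-(d-m)/k}=CN_\alpha(t).$$

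To prove the claim, put $s=\sqrt{\alpha_i}=h_i^{k-1}$. At the cost of a constant factor, assume that $F'$ has diameter at most $c_*h_i$, where $c_*\le1$ is chosen below. Expand at a point of $F'$. By (4), $\|DRv\|_\infty\le2bc_*s|v|$ on the convex hull of $F'$.

Fix $\theta\in F'$. For either choice of seminorm, there is a matrix $\Sigma\succeq0$ with $\lambda_i(\Sigma)\ge s^2$ and $\|D\eta_\theta v\|^2\ge v^{\mathrm T}\Sigma v$. Let $V$ be the span of its last $d-i$ eigenvectors.

By Cauchy–Binet, an orthonormal basis matrix of $V$ has a maximal minor of absolute value at least $2^{-d/2}$. Let $J$ be its row set, so $|J|=d-i$. All singular values of this submatrix are at most one. Hence $|v'|\le2^{d/2}|v'_J|$ for $v'\in V$.

Write $v=v'+v''$ with $v'\in V$ and $v''\perp V$. Since $s|v''|\le\|D\eta_\theta v\|$,
$$|v|\le C_1\big(\|D\eta_\theta v\|/s+|v_J|\big),\qquad C_1=1+2^{d/2}.$$
If $2bc_*C_1\le1/2$, the same inequality holds with $DP(\theta)$ in place of $D\eta_\theta$ and $2C_1$ in place of $C_1$.

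John's theorem gives a linear map $T:\operatorname{span}\{g_\beta\}\to\mathbb R^q$ with $\|g\|\le|Tg|\le\sqrt q\|g\|$. The polynomial map
$$\Psi_J(\vartheta)=3C_1\big(TP(\vartheta)/s,\ \vartheta_J\big)$$
therefore satisfies $|D\Psi_J(\theta)v|\ge|v|$ for all $v$. Split $F'$ according to $J$ and apply Lemma 2. This gives at most $C$ parts, on each of which
$$|\theta-\theta'|\le C_2\big(\|P(\theta)-P(\theta')\|/s+|\theta_J-\theta'_J|\big),$$
where $C_2$ depends only on $d,k$.

For $\theta,\theta'\in F'$ we also have $\|P(\theta)-P(\theta')\|\le2t+2bc_*s|\theta-\theta'|$. Choose $c_*$ so that $2bc_*C_2\le1/2$ as well. Then, on each part,
$$|\theta-\theta'|\le2C_2\big(2t/s+|\theta_J-\theta'_J|\big).$$
Here $t/s\le t^{1/k}\le h_{i+1}$. A grid of mesh $h_{i+1}$ in the coordinates $J$ thus splits each part into at most $C(h_i/h_{i+1})^{d-i}$ sets of diameter at most $Ch_{i+1}$. Splitting each of these into a bounded number of pieces proves the claim. ∎

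### B.2 Selecting a Reward

For $0<u\le1+b$, repeating a comparison $Cu^{-2}\log(1/\delta)$ times estimates $\eta^*(z)$ within $u$ with probability $1-\delta$. To see this, apply Hoeffding's inequality, clip the mean to $[\sigma(-2b),\sigma(2b)]$, and invert $\sigma$.

**Lemma 4.** *Let $\mathcal G$ consist of $M\ge1$ bounded functions, let $\Delta=\min_{g\in\mathcal G}\|g-\eta^*\|_\infty$, and let $0<u\le1+b$. Each of the following can be done with success probability $1-\delta$.*

*(a) Using at most $CM^2u^{-2}\log(M/\delta)$ labels, select $\hat g\in\mathcal G$ with $\|\hat g-\eta^*\|_\infty\le5\Delta+4u$.*

*(b) Using at most $CMu^{-2}\log(1/\delta)$ labels, select $\hat g\in\mathcal G$ that satisfies $\|\hat g-\eta^*\|_\infty\le29u$ if $\Delta\le u$.*

*Proof.* Let $g^\circ$ attain $\Delta$.

(a) For each pair in $\mathcal G$, choose a comparison realizing at least half of their distance. Estimate $\eta^*$ within $u$ at all these comparisons. Let $\hat g$ minimize the largest deviation from the estimates. Both $g^\circ$ and $\hat g$ deviate by at most $\Delta+u$, so $\|\hat g-g^\circ\|_\infty\le4(\Delta+u)$.

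(b) Initially all functions are active. In round $j\ge1$, take a maximal collection of disjoint active pairs at distance greater than $4u$. The unpaired functions have diameter at most $4u$. Retire them all, and put one of them, if there is one, on a shortlist.

For each pair $g,g'$, choose $z$ with $|g(z)-g'(z)|>4u$. Estimate $\eta^*(z)$ within $u$ with failure probability $\delta2^{-j-1}$. Keep active only the function closer to the estimate.

Round $j$ has at most $M2^{-j}$ pairs. So the shortlist has at most $1+\log_2M$ members, and the rounds cost at most
$$Cu^{-2}\sum_{j\ge1}M2^{-j}\big(j+\log(1/\delta)\big)\le CMu^{-2}\log(1/\delta).$$
If $\Delta\le u$, then $g^\circ$ wins whenever the estimate for its pair is accurate. It belongs to at most one pair per round. With probability at least $1-\delta/2$ it is therefore eventually retired unpaired, and the shortlist contains a function within $5u$ of $\eta^*$. Apply (a) to the shortlist with failure probability $\delta/2$. This also costs at most $CMu^{-2}\log(1/\delta)$. ∎

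### B.3 Separating All Pairs in Advance

Consider a finite multigraph, with loops allowed. Each edge $e$ has two *ends* $e^+,e^-$. An end $a$ lies at a vertex $v(a)$ and carries a vector $x_a\in\mathbb R^q$ with $|x_a|\le1$. A *test* $w$ assigns a vector $w_v\in\mathbb R^q$ to each vertex. Write
$$w(a)=\langle w_{v(a)},x_a\rangle,\qquad\partial w(e)=w(e^+)-w(e^-).$$

**Lemma 5.** *There is a constant $C_q$ with the following property. Let $A\ge16$ and $L=\Xi(1/A)^{C_q}$. Suppose that the graph has $N\le A$ vertices and that every edge $e$ has a test $w^e$ with*
$$\partial w^e(e)=1,\qquad|\partial w^e(e')|\le1/L\ \text{ for }e'\ne e,\qquad\max_v|w^e_v|\le A.$$
*Then the graph has at most $LN$ edges.*

*Proof.* Set
$$W=\Xi(1/A),\qquad m=\lceil\log_2A\rceil,\qquad\gamma=\frac1{12m},$$
$$K=(1+48m)^q,\qquad\kappa=\frac1{8KWA},\qquad T=1+q4^q\log\frac1\kappa.$$
Both $K$ and $T$ are bounded by powers of $\log A$ that depend only on $q$. We can therefore choose $C_q$ so that
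$$L>32mKW,\qquad L\ge(4KT)^{1+\log A/\log W}.\tag{6}$$
Suppose that there are more than $LN$ edges.

*Step 1: clustering.* Take a subgraph with $n$ vertices and at least $Dn$ edges, where $D>0$. Put $D'=D/(KT)$. For a vertex $v$, let $U_v$ be the convex hull of the centered ball of radius $\kappa$ and the vectors $\pm x_a$ of the remaining ends at $v$.

To *cluster* $v$, record $U_v^0=U_v$ and partition its ends into at most $K$ clusters, so that $x_a-x_{a'}\in\gamma U_v^0$ within each cluster. This is possible by the volume bound $(1+4/\gamma)^q=K$ for the norm with unit ball $U_v^0$. Cluster every vertex, then apply the following rules for as long as possible:

- If $U_v\not\supseteq\frac12U_v^0$, cluster $v$ again.
- If a nonempty cluster has fewer than $D'$ ends, delete the edges of those ends.

When the first rule applies, there is a linear functional $\psi$ with $\max_{U_v^0}\psi=1$ and $\max_{U_v}\psi<1/2$. Let $x_0\in U_v^0$ attain the first maximum. The set $\frac34x_0+\frac14U_v^0$ lies in $U_v^0$ and misses $U_v$. Hence
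$$\operatorname{vol}U_v\le(1-4^{-q})\operatorname{vol}U_v^0.$$
Since $U_v$ always lies between the balls of radii $\kappa$ and $1$, each vertex is clustered at most $T$ times.

At most $nKT$ clusters are ever created. Each application of the second rule empties one, so fewer than $nKTD'=Dn$ edges are deleted. The process thus ends with some edges remaining, and every nonempty cluster has at least $D'$ ends. Because $U_v^0\subset2U_v$, any test $w$ and any ends $a,a'$ in one cluster at $v$ satisfy
$$|w(a)-w(a')|\le2\gamma\max\{Y(w),\kappa|w_v|\},\tag{7}$$
where $Y(w)$ is the maximum of $|w(\cdot)|$ over the remaining ends.

Let $H$ be the multigraph whose nodes are the nonempty clusters and whose edges are the remaining edges. It has at most $nK$ nodes and minimum degree at least $D'$, with loops counted twice.

*Step 2: passing to smaller subgraphs.* Suppose that some ball of radius $m$ in $H$ has at most $n/W$ nodes. Since $n/W<2^m$, its concentric balls satisfy $|B_{j+1}|\le2|B_j|$ for some $j<m$. At least $D'|B_j|/2\ge D'|B_{j+1}|/4$ edges meet $B_j$, and all of them lie within $B_{j+1}$.

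In the original graph, these edges span at most $|B_{j+1}|\le n/W$ vertices. Their ratio of edges to vertices is at least $D/(4KT)$. Restart Step 1 on this subgraph, with $D/(4KT)$ in place of $D$.

Begin with the whole graph and $D=L$. There are at most $\log A/\log W$ restarts. By (6), we reach a graph $H$ with $D'\ge4$ in which every ball of radius $m$ has more than $n/W$ nodes.

*Step 3: a contradiction.* Choose a maximal set of nodes of $H$ at pairwise distances greater than $2m$, and call them roots. Their balls of radius $m$ are disjoint, so their number $s$ satisfies $1\le s\le KW$. A shortest-path forest joins every node to a root by at most $2m$ edges.

If $H$ has $\nu$ nodes, the forest has $\nu-s$ edges, while $H$ has at least $2\nu$. Choose $s+1$ edges outside the forest, and choose one end in each root cluster. By counting dimensions, there is a combination $w=\sum_ec_ew^e$ over the chosen edges, with $\max_e|c_e|=1$, that vanishes at the $s$ chosen ends.

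At an edge with $|c_e|=1$, we have $|\partial w(e)|\ge1-s/L\ge1/2$. Also $|w_v|\le2KWA$ for every $v$. Therefore
$$Y(w)\ge1/4\ge\kappa\max_v|w_v|.$$
On forest edges, $|\partial w|\le2KW/L$. Every remaining end can be reached from a chosen root end by at most $2m$ forest edges and $2m+1$ moves within clusters. By (6) and (7),
$$Y(w)\le\frac{4mKW}{L}+(2m+1)\,2\gamma\,Y(w)<\frac18+\frac12Y(w).$$
This contradicts $Y(w)\ge1/4$. ∎

**Lemma 6.** *Let $\rho>0$ be below a sufficiently small constant. Suppose that $\Gamma\subset\Theta$ has at most $\rho^{-d-1}$ points and is partitioned into $N$ nonempty cells of diameter at most $(\rho/2b)^{1/k}$. There is a nonempty $S\subset\mathcal Z$ with $|S|\le N\Xi(\rho)^{C_3}$ such that, for all $\theta,\theta'\in\Gamma$,*
$$\max_{z\in S}|\eta_\theta(z)-\eta_{\theta'}(z)|\le4\rho\quad\Longrightarrow\quad\|\eta_\theta-\eta_{\theta'}\|_\infty\le\rho\,\Xi(\rho)^{C_3}.$$

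*Proof.* Take $A=\rho^{-d-1}$ and the corresponding $L$ from Lemma 5. Expand at a point $\theta_v$ of each cell $v$. For $\theta$ in that cell, set
$$x_\theta=q^{-1/2}\big((\theta-\theta_v)^\beta\big)_\beta,\qquad w_{z,v}=q^{1/2}\big(g_\beta(z)\big)_\beta.$$
Then $|x_\theta|\le1$ and $|w_{z,v}|\le2bq$. By (4), $|\eta_\theta(z)-\langle w_{z,v},x_\theta\rangle|\le\rho$.

Call a pair $e=\{\theta,\theta'\}$ *far* if $\|\eta_\theta-\eta_{\theta'}\|_\infty>8L\rho$. For each far pair, choose $z_e$ at which the absolute difference exceeds $8L\rho$. Say that $z$ *separates* a pair if the absolute difference at $z$ exceeds $4\rho$.

Consider a family of far pairs in which no $z_e$ separates another member. Regard the cells as vertices and the pairs as edges, with end vectors $x_\theta$. The test $w_{z_e}$ has $|\partial w_{z_e}(e)|\ge6L\rho$, and $|\partial w_{z_e}(e')|\le6\rho$ for $e'\ne e$. After division by $\partial w_{z_e}(e)$, these tests satisfy the hypotheses of Lemma 5 for small $\rho$. The family therefore has at most $LN$ members.

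Now let $E$ be any nonempty set of far pairs. Let $s$ be the largest number of its members separated by one comparison. Join distinct $e,e'\in E$ if $z_e$ separates $e'$ or $z_{e'}$ separates $e$. This graph has average degree at most $2(s-1)$. By Turán's theorem, it has an independent set of size at least $|E|/(2s)$. Hence $s\ge|E|/(2LN)$.

Repeatedly add a comparison that separates the most remaining far pairs. After at most $1+4LN\log|\Gamma|$ steps, none remain. Both $8L$ and $1+4L\log|\Gamma|$ are at most $\Xi(\rho)^{C_3}$ for a suitable constant $C_3$. ∎

## C Proofs of the Theorems

### C.1 Proof of Theorem 1

*Upper bound.* Consider the phase with scale $t$. By Lemma 3 and a further subdivision, its parameters split into at most $CN_\alpha(t)$ sets on which the Taylor remainder is at most $t/1000$.

On each set, the Taylor values lie in a ball of radius $3t$ in a normed space of dimension at most $q$. That ball splits into at most $C$ sets of diameter at most $t/1000$. The corresponding sets of functions $\eta_\theta$ have diameter at most $3t/1000<t/200$. Thus the net has at most $CN_\alpha(t)$ members, whatever the earlier labels were. By Lemma 4(b), the total number of labels is at most
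$$C\sum_{j\ge0}N_\alpha(2^j\epsilon)\,4^{-j}\epsilon^{-2}\log(2^{j+1}/\delta)\le CN_\alpha(\epsilon)\epsilon^{-2}\log(1/\delta).$$

We show by induction that $\|\eta_{\hat\theta}-\eta_{\theta^\circ}\|_\infty\le t$ at the start of each phase. Initially this holds because $t\ge4b$. If it holds at scale $t$, the net contains a function within $t/200+\epsilon/200\le t/100$ of $\eta^*$. A successful tournament returns a function within $0.29t$ of $\eta^*$, and hence within $t/2$ of $\eta_{\theta^\circ}$. The failure probabilities sum to at most $\delta$, and the last phase has $t=\epsilon$.

*Lower bound.* In Appendix A, take $\ell_i=C_0h_i(\epsilon)$. By (3), $\Theta_{\alpha,\mu}=\Theta$. Let $X$ consist of the nonzero points of $\prod_i\ell_i\mathbb Z$ in $[-a,a]^d$. Then $|X|\ge cN_\alpha(\epsilon)$, and $0$ is an alias of every $x\in X$. Each query involves at most two peaks, so Lemma 1 gives
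$$2n\ge\sum_{x\in X}\mathbb E_0n_x\ge cN_\alpha(\epsilon)\epsilon^{-2}\log(1/\delta).\qquad∎$$

### C.2 Proof of Theorem 2

*Upper bound.* Put $\rho=\epsilon\,\Xi(\epsilon)^{-2C_3-1}$. For small $\epsilon$ we have $\rho\ge\epsilon^2$, and so $\Xi(\rho)\le\Xi(\epsilon)^2$.

Suppose that $\Gamma$ satisfies the hypotheses of Lemma 6 with $N$ cells, and contains $\theta^\circ$ with $\|\eta_{\theta^\circ}-\eta^*\|_\infty\le\rho$. When the estimates in Algorithm 2 are accurate, both $\eta_{\theta^\circ}$ and $\eta_{\hat\theta}$ are within $2\rho$ of them on $S$. Lemma 6 gives
$$\|\eta_{\hat\theta}-\eta^*\|_\infty\le\rho\big(1+\Xi(\rho)^{C_3}\big)\le\epsilon.$$
All queries are fixed once $\Gamma$ is given, and their number is at most
$$C|S|\rho^{-2}\log(2|S|/\delta)\le N\,\Xi(\epsilon)^C\epsilon^{-2}\log(1/\delta).\tag{8}$$
Take $\Gamma$ to be a $(\rho/2b)$-net of $\Theta$ with at most $C\rho^{-d}$ points. It contains a suitable $\theta^\circ$ and needs $N\le C\rho^{-d/k}$ cells. Substituting in (8) proves the bound.

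*Lower bound.* In Appendix A, take every $\ell_i=a$. Since $a\ge C_0h_1(\epsilon)$, equation (3) gives $\Theta_{\alpha,\mu}=\Theta$. Let $X=\omega\mathbb Z^d\cap[0,a/2]^d$, so that $|X|\ge c\epsilon^{-d/k}$. Each $x\in X$ has the alias $x'=x-(a,0,\dots,0)$.

For an offline algorithm, the law of $n_x$ does not depend on the parameter. We may therefore sum Lemma 1 over $x$ even though the aliases differ. This gives $2n\ge c\epsilon^{-2-d/k}\log(1/\delta)$. ∎

### C.3 Proof of Theorem 3

Use the same $\rho$. Let $\Gamma_0\subset\Theta_{\alpha,\mu}$ be a $(\rho/2b)$-net with at most $C\rho^{-d}$ points. Choose $\theta^\circ\in\Gamma_0$ with $\|\eta_{\theta^\circ}-\eta^*\|_\infty\le\rho$.

In the first round, draw $C\rho^{-2}\log(4|\Gamma_0|/\delta)$ comparisons independently from $\mu$. Let $\theta_1\in\Gamma_0$ minimize the empirical squared loss for predicting $p$ by $\sigma(\eta_\theta(z))$. The excess loss
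$$\big(p-\sigma(\eta_\theta(z))\big)^2-\big(p-\sigma(\eta^*(z))\big)^2$$
has absolute value at most one, mean $e_\theta=\|\sigma(\eta_\theta)-\sigma(\eta^*)\|_\mu^2$, and second moment at most $4e_\theta$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ its empirical mean is within $e_\theta/2+\rho^2$ of $e_\theta$ for all $\theta\in\Gamma_0$.

On this event, $e_{\theta_1}\le3e_{\theta^\circ}+4\rho^2\le7\rho^2$. Since $\sigma'$ is bounded below on $[-2b,2b]$, there is a constant $C_4\ge1$ such that
$$\theta^\circ\in\Gamma:=\{\theta\in\Gamma_0:\|\eta_\theta-\eta_{\theta_1}\|_\mu\le C_4\rho\}.$$
For every outcome of the first round, Lemma 3 and a further subdivision split $\Gamma$ into
$$N\le CN_\alpha(C_4\rho)\le C(\epsilon/\rho)^{d/k}N_\alpha(\epsilon)$$
cells of the diameter required by Lemma 6. Run Algorithm 2 on $\Gamma$ in the second round. The analysis leading to (8) gives both the accuracy and the label bound. ∎

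### C.4 Proof of Theorem 4

Consider all pairs $(\epsilon',\alpha)$ in which $\epsilon'$ is a power of two in $[1/n,1]$ and each entry of the profile $\alpha$ is zero or a power of two in $[n^{-2},1]$. There are $J\le C(\log n)^{d+1}$ such pairs.

Run Algorithm 1, with failure probability $\delta/2$, for every pair whose label bound is at most $n/(2J)$. Apply Lemma 4(a) to the outputs, using the remaining $n/2$ labels and failure probability $\delta/2$. This allows the accuracy $u=CJ\sqrt{\log(2J/\delta)/n}$. If there are no outputs, or if $u>1$, return any parameter.

Since $D_\theta(\epsilon)\le C$, condition (2) with a large enough constant implies $u\le\epsilon$ and $\epsilon\ge n^{-1/2}$. Taking $\epsilon_0\le1/400$, choose a grid value $\epsilon'\in[200\epsilon,400\epsilon]$. Choose a design $\mu$ attaining at least half of $D_\theta(\epsilon)$, and obtain $\alpha_i$ by rounding $\min\{1,\lambda_i(\Sigma_\mu(\theta))\}$ down to the grid. Then $\theta\in\Theta_\alpha$. The eigenvalues are at most $4b^2$, and $n^{-2}\le\epsilon^{2-2/k}$, so
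$$\lambda_i(\Sigma_\mu(\theta))+\epsilon^{2-2/k}\le C\,h_i(\epsilon')^{2k-2}.$$
It follows that $N_\alpha(\epsilon')\le CD_\theta(\epsilon)^{-1/(2k-2)}$. By (2), the pair $(\epsilon',\alpha)$ is run. By Theorem 1, its output is within $400\epsilon$ of $\eta^*$ with probability at least $1-\delta/2$. Lemma 4(a) completes the proof. ∎
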